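# A SUPERLINEARLY CONVERGENT CUT SELECTION STRATEGY FOR BENDERS DECOMPOSITION OF TAME CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best general guarantees for cutting-plane methods are linear rates. Faster rates are known for nonsmooth convex problems under regularity conditions at the optimum, such as sharp growth or strict complementarity.

We give a deterministic cut selection strategy that needs no such condition. It uses line-shifting cuts, which support the feasible region where a ray from a core point leaves it. Each cut is read as a linear equation for an affine vector field along which the sets of near-optimal points contract. Following this field carries the core point across many scales at once.

Consider a compact convex problem with known inner and outer balls. If it is definable in an o-minimal structure, the strategy certifies a gap of $\varepsilon$ after $o(\log(1/\varepsilon))$ cuts. If it is semialgebraic or globally subanalytic, $O(\log\log(1/\varepsilon))$ cuts suffice, and no deterministic strategy converges faster on the whole subanalytic class. If the problem is described by a finite subanalytic convex function with a Slater point, $O((\log\log(1/\varepsilon))^3)$ ordinary value and subgradient evaluations suffice. The bounds count oracle calls in exact arithmetic, and their constants depend on the instance.

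**Keywords.** Benders Decomposition, Cut Selection, Superlinear Convergence, Tame Optimization

## 1. Introduction and Literature Review

Benders Decomposition (**BD**), due to Benders (1962) and extended to convex subproblems by Geoffrion (1972), replaces the value function of a subproblem by a growing collection of linear cuts. Every cut costs a subproblem solution. The basic question of cut selection is therefore how few cuts can close the gap.

**1.1. Literature on cut selection.** Classical BD is the method of Kelley (1960) applied to the value function. Alternatives include the Pareto-optimal cuts of Magnanti and Wong (1981), the normalized subproblem of Fischetti et al. (2010), and the facet-defining cuts of Conforti and Wolsey (2019) and Brandenberg and Stursberg (2021). Cutting where a segment leaves the feasible region goes back to Veinott (1967) and also underlies Porumbel (2020).

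Glomb et al. (2024) judge a cut by its solution candidate set (**SC-set**), the set of points that may still beat a threshold $\beta$. Their optimal line-shifting (**OLS**) cuts support the level set at $\beta$. They report fewer cuts than competing strategies need, and they propose a transfer to generalized BD. They do not give a convergence rate.

**1.2. Known approaches to fast convergence.** For general convex functions of $n$ variables, order $n\log(1/\varepsilon)$ subgradient evaluations are necessary and sufficient in the worst case (Nemirovski and Yudin, 1983). Lee et al. (2015) and Dong et al. (2022) improve the running time and exploit block structure, at a linear rate.

The search for a superlinear method for nonsmooth convex problems dates from the 1970s; see Mifflin and Sagastizábal (2012). The results known to us restrict the behavior at the optimum.

- The method of Mifflin and Sagastizábal (2005) is superlinear in its serious steps under second-order and transversality conditions.
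- Lewis and Wylie (2019) use Hessians and treat nondegenerate maxima of smooth functions.
- Charisopoulos and Davis (2024) assume sharp growth, semismoothness and a known optimal value.
- Davis and Jiang (2025) obtain a nearly linear rate for generic semialgebraic functions.
- The superlinear interior-point method of Luo et al. (1998) for semidefinite programs assumes strict complementarity.

If a semialgebraic problem is given by explicit polynomials, the algebraic algorithm of Renegar (1992) already has a $\log\log(1/\varepsilon)$ dependence. It applies neither to oracles nor to analytic data.

**1.3. Contribution and Structure of this Article.** We show that cut selection can make BD superlinear on every compact, strictly feasible convex problem that is *tame*, meaning definable in an o-minimal structure. The minimizer may be non-unique, the growth may have different orders in different directions, and the optimal value is unknown. Under Assumption 2.1 we prove the following.

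1. On tame problems, $o(\log(1/\varepsilon))$ line-shifting cuts suffice. On semialgebraic and globally subanalytic problems, $O(\log\log(1/\varepsilon))$ suffice (Theorem 5.3).
2. For a subanalytic description by a finite convex function with a Slater point, $O((\log\log(1/\varepsilon))^3)$ ordinary subgradient evaluations suffice (Theorem 5.5).
3. Every deterministic strategy whose queries do not depend on $\varepsilon$ needs $\Omega(\log\log(1/\varepsilon))$ line-shifting cuts on some analytic instance (Theorem 5.6).

The constants depend on the instance and are at least exponential in the dimension. Unlike Glomb et al. (2024), we choose the rays ourselves instead of aiming them at master solutions.

Two older ideas enter the proof. Jacobson and Oksman (1972) minimize homogeneous functions by treating Euler's identity as a linear system. Affine rescaling at a boundary point, which produces limit sets with continuous symmetries, is a tool of Benzécri (1960) and Frankel (1989). Our contribution is to show that every tame convex problem satisfies a matrix version of Euler's identity asymptotically, and that boundedly many cuts recover it accurately enough to skip scales.

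Section 2 fixes the setting, and Section 3 proves the structural result. Section 4 states the algorithm, Section 5 analyzes it, and Section 6 concludes.

## 2. Benders Decomposition and Line-Shifting Cuts

**2.1. Benders Decomposition.** We consider

$$\min\{f^Tx+S(x)\mid x\in X\},\tag{1}$$

where $X\subset\mathbb R^n$ is compact and convex. The subproblem value function $S$ is closed and convex and may take the value $+\infty$. Put $d=n+1$, $z=(x,\eta)$ and $\ell(z)=f^Tx+\eta$. For a number $\beta_0$ above the optimal value $\ell^*$, Problem (1) asks to minimize $\ell$ over

$$E=\{(x,\eta)\mid x\in X,\ \eta\ge S(x),\ \ell(x,\eta)\le\beta_0\}.$$

**Assumption 2.1.** *Two concentric balls of positive radius are known, one contained in $E$ and one containing $E$.*

For a set $P$ we write $P_\beta=P\cap\{\ell\le\beta\}$ and call this a *cap*. The Euclidean unit ball is $B$. By the theorem of John (1948), every convex body $P$ has an affine *John map* $T$ with $T(B)\subseteq P\subseteq T(dB)$.

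**2.2. Line-Shifting Cuts.**

**Definition 2.2** (Line-shifting cut). *Let a ray from a core point $c\in\operatorname{int}E$ leave $E$ at $\bar y$. A* line-shifting cut *is a pair $(y,a)$ with $a\neq0$, where $y$ lies on the ray at or beyond $\bar y$ and $a^T(z-y)\le0$ holds on $E$. Its* error *is the distance from $y$ to $\bar y$. It is* exact *if $y=\bar y$.*

An exact cut is obtained from one convex program, which maximizes the step along the ray. It is a Benders cut, an inequality valid for $X$, or the bound $\ell\le\beta_0$. For linear subproblems, the Benders cut comes from Problem (7) of Glomb et al. (2024). When $\ell$ is constant on the ray, it is their OLS cut; see their Section 3.5.2.

An exact cut also decides whether a given point lies in $E$. We count each such membership test as one cut.

**2.3. Tame Problems.** We use the following facts about o-minimal structures on the real field (van den Dries and Miller, 1996). Definable sets are closed under first-order constructions. Moreover:

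- **(F1)** A definable family of non-empty sets has a definable selection.
- **(F2)** A bounded definable function on $(0,1]$ has a limit at $0$ and finitely many discontinuities.
- **(F3)** In a *polynomially bounded* structure, a definable function tending to $0$ as $\Delta\downarrow0$ is $O(\Delta^\sigma)$ for some $\sigma>0$.

The semialgebraic sets form a polynomially bounded structure. So do the globally subanalytic sets, which also admit real-analytic functions on compact boxes. Adding the unrestricted exponential function preserves o-minimality. Since projections are allowed, $E$ is definable whenever $X$ and the subproblem data are.

## 3. Asymptotic Homogeneity

**3.1. An Introductory Example.**

**Example 3.1.** Let $f=0$, $S(x)=x^2$ and $X=[-1,2]$. Starting with cuts at both endpoints, classical BD visits $\frac12,-\frac14,\frac18,\dots$ and converges linearly. The OLS cuts for $\beta=1$ are the tangents at $\pm1$. They meet at $x=0$, so the next master solution is optimal.

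The reason is Euler's identity. If $S$ is homogeneous of degree $p$, then $g^Tx=pS(x)$ for all $g\in\partial S(x)$. Hence all tangents at level $\beta$ pass through $(0,(1-p)\beta)$.

For $S(x)=|x_1|+x_2^4$, the tangents at one level have no common point. However, every supporting pair $(y,a)$ of the epigraph satisfies

$$a^TW(y)=0\tag{2}$$

for the field $W(x_1,x_2,\eta)=(x_1,x_2/4,\eta)$. The flow of $W$ maps each cap onto every other cap. Equation (2) is *linear* in the coefficients of $W$, so they can be fitted to cuts.

**3.2. Cut Selection Paradigm.** We show next that every tame problem has such a field in the limit. An *affine field* is a map $U(z)=Mz+b$. Its flow is $\Phi^U_s$, and $\|U\|$ is the Euclidean norm of $(M,b)$. Let $h(z)=z_d$ denote the *height*, and write $K[t]=K\cap\{h\le t\}$.

**Definition 3.2** (Asymptotic homogeneity). *Let $\omega$ be nondecreasing, with $\omega(\Delta)\ge\Delta$ and $\omega(\Delta)\to0$ as $\Delta\downarrow0$. Problem (1) is* asymptotically homogeneous with modulus $\omega$ *if there are*

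- *a closed convex set $K\subseteq\{h\ge0\}$ such that $K[1]$ is compact with non-empty interior,*
- *an affine field $W$ with $h(W(z))=h(z)$ whose flow maps $K$ onto $K$, and*
- *for all small $\Delta>0$, affine bijections $N_\Delta$ with $h(N_\Delta z)=(\ell(z)-\ell^*)/\Delta$,*

*such that $N_\Delta(E_{\ell^*+\Delta})$ has Hausdorff distance at most $\omega(\Delta)$ from $K[1]$.*

**Theorem 3.3.** *If $E$ satisfies Assumption 2.1 and is definable in an o-minimal structure, then Problem (1) is asymptotically homogeneous. If the structure is polynomially bounded, one can take $\omega(\Delta)=O(\Delta^\sigma)$ for some $\sigma>0$.*

*Proof.* For small $\Delta$, the values of $\ell$ on $E_{\ell^*+\Delta}$ fill $[\ell^*,\ell^*+\Delta]$. Apply the inverse of a John map to this cap, rotate so that $\ell$ depends only on the last coordinate, and rescale that coordinate to $[0,1]$. The resulting map $N_\Delta$ has the required height. The image $K_\Delta$ of the cap lies in $2dB$ and contains a ball of radius $1/(2d)$. By (F1), we may choose maps with these properties definably in $\Delta$.

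By (F2), the support functions of $K_\Delta$ converge pointwise. They are equi-Lipschitz, so $K_\Delta$ converges in Hausdorff distance to a definable convex body $K_0$. Let $\omega(\Delta)$ be $\Delta$ plus the supremum of these distances over $(0,\Delta]$. Then (F3) gives the claimed rate.

For $t\in(0,1]$, the map $\Gamma_\Delta(t)=N_\Delta N_{t\Delta}^{-1}$ sends $K_{t\Delta}$ onto $K_\Delta[t]$ and multiplies heights by $t$. Its coefficients are therefore bounded. By (F2), it has a limit $\Gamma(t)$ as $\Delta\downarrow0$.

All the bodies contain a point of height $0$, so $K_\Delta[t]\to K_0[t]$. Thus $\Gamma(t)K_0=K_0[t]$, and $\Gamma(t)$ is invertible. From $\Gamma_\Delta(tt')=\Gamma_\Delta(t)\Gamma_{t\Delta}(t')$ we get $\Gamma(tt')=\Gamma(t)\Gamma(t')$.

Setting $\Gamma(1/t)=\Gamma(t)^{-1}$ extends $\Gamma$ to a homomorphism from $(0,\infty)$ to the affine group. It is definable, hence continuous at some point, hence continuous. Therefore $\Gamma(e^s)=\Phi^W_s$ for an affine field $W$, and differentiating $h\circ\Gamma(t)=th$ gives $h\circ W=h$.

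The increasing union $K=\bigcup_t\Gamma(t)K_0$ satisfies $K[t]=\Gamma(t)K_0$. It is thus closed, convex and invariant, with $K[1]=K_0$. □

**3.3. Tangent Fields.** Let $\mathcal T$ be the linear space of affine fields $U$ such that $a^TU(y)=0$ for every $y\in\partial K$ and every outer normal $a$ at $y$. A boundary point is *smooth* if it has only one outer unit normal.

**Lemma 3.4.** *Let $K$ and $W$ be as in Definition 3.2.*

*i) A field belongs to $\mathcal T$ if and only if its flow maps $K$ onto $K$. In particular, $W\in\mathcal T$.*

*ii) If $a^TU(y)=0$ at all smooth boundary points with $h(y)<\frac12$, then $U\in\mathcal T$.*

*Proof.* i) If the flow preserves $K$, then $s\mapsto a^T\Phi^U_s(y)$ is maximal at $0$, so $a^TU(y)=0$.

Conversely, let $U\in\mathcal T$. Let $z$ move along the flow, and let $p$ be its projection onto $K$. Since $(z-p)^TU(p)=0$,

$$\Big|\frac{d}{ds}\tfrac12|z-p|^2\Big|=|(z-p)^T(U(z)-U(p))|\le\|U\|\,|z-p|^2.$$

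By Gronwall's inequality, a trajectory that meets $K$ stays in $K$ in both time directions.

ii) Every outer normal at $y$ is a nonnegative combination of limits of normals at smooth points tending to $y$. This is Theorem 25.6 of Rockafellar (1970), applied to the gauge of $K$ about an interior point. Hence $U\in\mathcal T_{1/2}$, where $\mathcal T_t$ is defined like $\mathcal T$ using only points of height below $t$.

The flow of $W$ transports any of the spaces $\mathcal T_t$ linearly onto any other, so they have equal dimension. They are also nested. Hence they all equal $\mathcal T$. □

## 4. The Algorithmic Framework

Fix $\kappa=20d^2$, $\delta_0=1/(48\kappa^2)$ and $\underline s=2\ln(3d)$.

**Definition 4.1** (Frame and probe). *A* frame *is a pair $(\beta,T)$, with $T$ an affine bijection, such that $T(B)\subseteq E_\beta\subseteq T(\kappa B)$. Its* depth *is $\Delta=\beta-\ell^*$.*

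*Suppose only that $T(B)\subseteq E_\beta$, and use the coordinates given by $T$. A* probe of mesh $\delta$ *computes a line-shifting cut from the origin in each direction of a $\delta$-net of the unit sphere. The errors in these coordinates must be at most $\min\{\delta,w(T)\}$, where $w(T)$ is half the range of $\ell$ on $T(B)$. The probe returns the polyhedron $Q$ defined by its cuts and $\ell\le\beta$.*

Thus $Q$ is an SC-set in $(x,\eta)$-space. Once the cuts are added, the master problem has value at least $\min_Q\ell$. A probe needs at most $(3/\delta)^d$ cuts.

**Lemma 4.2.** *If $T(B)\subseteq E_\beta\subseteq T(kB)$ and $3k\delta<1$, then $(1-3k\delta)Q\subseteq E_\beta\subseteq Q$ in the coordinates of $T$.*

*Proof.* The gauge $g$ of $E_\beta$ is $1$-Lipschitz and lies in $[1/k,1]$ on the unit sphere. For each net direction $u$, some inequality $a^Tz\le1$ of $Q$ has $a^Tu\ge g(u)-\delta$. It is the threshold if the ray leaves $E_\beta$ there, and the cut otherwise. Validity on $B$ gives $|a|\le1$. For a unit vector $v$ within $\delta$ of $u$, it follows that $a^Tv\ge g(v)-3\delta\ge(1-3k\delta)g(v)$. □

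To obtain a first frame, take $\beta=\beta_0$ and probe from the inner ball with mesh $1/(6k)$, where $k$ is the ratio of the two known radii. Then $\frac12Q\subseteq E\subseteq Q$. A John map $T$ of $\frac12Q$ satisfies $T(B)\subseteq E\subseteq T(3dB)$.

The next lemma provides a safe step that always halves the depth.

**Lemma 4.3.** *Probe a frame of depth $\Delta$ with mesh at most $\delta_0$. In its coordinates, put*

$$l=\min_Q\ell,\qquad \beta^+=\tfrac12(\beta+l),\qquad P=\big(1-\tfrac1{16\kappa}\big)Q,$$

*and let $T^+$ be a John map of $P_{\beta^+}$. Then $\beta-l\le2\Delta$, the depth $\Delta^+=\beta^+-\ell^*$ lies in $[\Delta/4,\Delta/2]$, and*

$$T^+(B)\subseteq E_{\beta^+}\subseteq T^+(4dB).$$

*Proof.* Scale $\ell$ to have a unit gradient in these coordinates, so that $\Delta\ge2$. Lemma 4.2 gives $\frac12B\subseteq P\subseteq E_\beta$ and $Q\subseteq2\kappa B$. The contraction from $Q$ to $P$ therefore moves each point by at most $\frac18$. Hence $\ell^*-\frac18\le l\le\ell^*$ and $\frac\Delta2-\frac1{16}\le\Delta^+\le\frac\Delta2$. Only the last inclusion remains to be shown.

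Let $z\in E_{\beta^+}$. Let $p$ and $p^*$ be the contracted images of $z$ and of a minimizer. Both $p^*$ and $\frac12(p+p^*)$ lie in $P_{\beta^+}\subseteq T^+(dB)$, so $p\in T^+(3dB)$. The set $P_{\beta^+}$ also contains the ball $\frac34p^*+\frac18B$. Since $|z-p|\le\frac18$, we obtain $z\in T^+(4dB)$. □

To move faster, we fit an affine field $V(z)=Mz+b$ and a number $\hat\ell$ to the cuts of the probe. In the coordinates of the frame, with unit normals $a$, we solve the linear program

$$\min\ \rho\tag{3a}$$
$$\text{s.t. } |a^TV(y)|\le\rho\quad\text{for all cuts }(y,a)\text{ of the probe with }\ell(y)\le\beta,\tag{3b}$$
$$\nabla\ell^{\,T}V(z)=\ell(z)-\hat\ell\quad\text{for all }z,\tag{3c}$$
$$\text{all entries of }M\text{ and }b\text{ lie in }[-j,j].\tag{3d}$$

Here $j\ge1$ is a parameter. The choice $M=I$, $b=0$ is feasible. By (3c), the map $\Phi^V_{-s}$ multiplies $\ell-\hat\ell$ by $e^{-s}$.

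A pair $(\beta',T')$ *passes the test* if two checks succeed in order. First, the vertices of $T'([-1,1]^d)$ lie in $E_{\beta'}$. Second, a probe of mesh $\delta_0$ returns a subset of $T'(\kappa B)$. A pair that passes is a frame.

---

**Algorithm 1** Extrapolated line-shifting

**Input** A frame $(\beta,T)$ and $\varepsilon>0$.
**Output** A feasible point and cuts certifying a gap of at most $\varepsilon$.

Set $s_j\leftarrow\underline s$ for all $j\ge1$. For rounds $m=1,2,\dots$:

1. Let the *index* $j$ be the largest integer such that $2^{j-1}$ divides $m$.
2. Probe $(\beta,T)$ with mesh $\delta_0/j$. If $\ell(T(0))-\min_Q\ell\le\varepsilon$, return $T(0)$.
3. Compute $(\beta^+,T^+)$ as in Lemma 4.3, and solve (3).
4. Put $\beta'=\hat\ell+e^{-s_j}(\beta^+-\hat\ell)$ and $T'(u)=\Phi^V_{-s_j}\big(T^+(u/(2d))\big)$.
5. If $(\beta',T')$ passes the test, set $(\beta,T)\leftarrow(\beta',T')$ and $s_j\leftarrow2s_j$.
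6. Otherwise, set $(\beta,T)\leftarrow(\beta^+,T^+)$ and $s_j\leftarrow\max\{\underline s,s_j/2\}$.

---

A round *succeeds* if the test is passed. The changing index lets the algorithm work without knowing how fine a mesh the instance requires.

**Lemma 4.4.** *Every completed round at least halves the depth. A successful round with step $s$ multiplies it by at most $e^{-s/2}$. The first $m$ rounds use at most $C_dm$ cuts, where $C_d$ depends only on $d$.*

*Proof.* Lemma 4.3 covers unsuccessful rounds. After a success, $\beta'-\ell(T'(0))\le e^{-s}\Delta^+$. Since $(\beta',T')$ is a frame and $w(T^+)\le\Delta^+/2$,

$$\ell(T'(0))-\ell^*\le\kappa\,w(T')=10d\,e^{-s}w(T^+)\le5d\,e^{-s}\Delta^+.$$

The new depth is at most $3d\,e^{-s}\Delta\le e^{-s/2}\Delta\le\Delta/2$.

A round of index $j$ uses $O_d(j^d)$ cuts, and at most $2^{1-j}m$ of the first $m$ rounds have index $j$. The sum over $j$ converges. □

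## 5. Convergence Results

**5.1. Accuracy of the Extrapolation.** Assume that the problem is asymptotically homogeneous, and consider a round of small depth $\Delta$. We work in the coordinates given by $N_{2\Delta}$ and write $\omega=\omega(2\Delta)$. Then $E[1]$ is within distance $\omega$ of $K[1]$. The threshold $\beta$ has height $\frac12$, and $\beta^+$ has height $h^+\in[\frac18,\frac14]$. Constants $c,C>0$ may depend on the instance, but not on the round.

Comparing support functions gives a fact we use repeatedly. If one of $E[1]$ and $K[1]$ contains a ball of radius $r\ge\omega$, the other contains the concentric ball of radius $r-\omega$.

The caps $E[\frac12]$ and $E[h^+]$ are uniformly bounded. Each contains a copy of $E[1]$ scaled by $\frac18$ about a minimizer, and hence a ball of fixed radius. Therefore $T$, $T^+$ and their inverses are uniformly bounded. Norms of fields and residuals in (3b) change only by bounded factors when we pass to the present coordinates. Let $\rho(U)$ be the maximum of $|a^TU(y)|$ over the cuts in (3b), now with unit normals in these coordinates.

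**Lemma 5.1.** *There is an index $j_0$ such that, in every round of index $j_0$ and sufficiently small depth, the fitted field $V$ satisfies $\|V-U\|\le C\sqrt\omega$ for some $U\in\mathcal T$.*

*Proof.* We first show that

$$\rho(U)\le C\sqrt\omega\,\|U\|\quad\text{for all }U\in\mathcal T.\tag{4}$$

Let $\|U\|=1$, and let $(y,a)$ be a cut in (3b). Its error is at most $C\Delta\le C\omega$, so some $y'\in K[1]$ is within $C\omega$ of $y$. For $|s|\le\sqrt\omega$, the point $\Phi^U_s(y')$ lies in $K$ by Lemma 3.4 and has height below $1$. It is therefore within $\omega$ of $E$, and validity of the cut gives

$$a^T(\Phi^U_s(y')-y')\le C\omega.$$

Taylor expansion yields $s\,a^TU(y')\le C\omega+Cs^2$. Taking $s=\pm\sqrt\omega$ proves (4).

Next we show that, whenever mesh and depth are both small enough,

$$\rho(U)\ge c\|U\|\quad\text{for all }U\in\mathcal T^\perp.\tag{5}$$

Otherwise there are probes with mesh and depth tending to $0$, and unit fields $U_i\in\mathcal T^\perp$ whose residuals tend to $0$. Along a subsequence, the frames converge and $U_i\to U$. The limit of the core points lies in the interior of $K[1]$.

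Let $y$ be a smooth boundary point of $K$ with $h(y)<\frac12$ and unit normal $a$. Choose net directions converging to the direction from the limit core point to $y$. The bodies $E[1]$ converge to $K[1]$ and contain a common ball about that point, so their gauges converge. Hence the corresponding cuts $(y_i,a_i)$ have $y_i\to y$ and eventually occur in (3b).

Every limit of the $a_i$ is an outer normal of $K$ at $y$, so $a_i\to a$. Thus $a^TU(y)=0$. Lemma 3.4 ii) gives $U\in\mathcal T$, which is impossible for a unit vector of $\mathcal T^\perp$.

Now choose $j_0$ so large that (5) applies and that $W$, written in frame coordinates, satisfies (3d). The field $W$ satisfies (3c) with $\hat\ell=\ell^*$. Optimality of $V$ and (4) give $\rho(V)\le C\rho(W)\le C\sqrt\omega$. Also, $\|V\|\le C$ by (3d). Write $V=U+U^\perp$ with $U\in\mathcal T$ and $U^\perp\in\mathcal T^\perp$. Then

$$c\|U^\perp\|\le\rho(U^\perp)\le\rho(V)+\rho(U)\le C\sqrt\omega.\qquad\square$$

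The mesh in Lemma 5.1 is fixed, while the error tends to zero. This is the source of superlinear convergence.

**Lemma 5.2.** *There is $c_1>0$ such that every round of index $j_0$ and sufficiently small depth succeeds if its step satisfies $s\le c_1\ln(1/\omega(2\Delta))$.*

*Proof.* Take $U$ from Lemma 5.1, and put $\Psi=\Phi^V_{-s}$ and $\Phi=\Phi^U_{-s}$. The map $\Phi$ preserves $K$, and its inverse is $e^{Cs}$-Lipschitz. On the bounded set $T^+(5dB)$, the two maps differ by at most $\zeta=Ce^{Cs}\sqrt\omega$. Put $\zeta'=e^{Cs}(\zeta+\omega)$. If $c_1$ is small enough, then $\zeta'\to0$ as $\Delta\to0$, uniformly over the permitted steps.

At a point of $K$ of height $0$, the last component of $U$ vanishes. By (3c), the height of the level $\hat\ell$ is therefore $O(\sqrt\omega)$. Hence the height of $\beta'$ is at most $\frac14$.

Since $\Psi$ maps $\{\ell\le\beta^+\}$ onto $\{\ell\le\beta'\}$, the convex set $D=\Psi^{-1}(E_{\beta'})$ lies in $\{h\le h^+\}$. We claim that

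$$T^+(\tfrac12B)\subseteq D\subseteq T^+(5dB).\tag{6}$$

Let $z\in T^+(\frac12B)$. A ball of fixed radius about $z$ lies in $E[1]$, so a ball of some fixed radius $r$ about $z$ lies in $K$. Then $K$ contains the ball of radius $e^{-Cs}r$ about $\Phi(z)$. Once $\zeta'\le r$, it contains the ball of radius $\omega$ about $\Psi(z)$. This ball has heights below $1$, so $\Psi(z)\in E$. As $\ell(\Psi(z))\le\beta'$, we get $z\in D$.

If the second inclusion fails, then $D$ contains a point $z$ on the boundary of $T^+(5dB)$. The point $\Psi(z)$ is within $\omega$ of $K$, so $z$ is within $\zeta'$ of $K$. Since $h(z)\le h^+$, some $z'\in E[1]$ is within $\zeta'+\omega$ of $z$.

Move $z'$ a fraction $8(\zeta'+\omega)$ of the way to a minimizer. The resulting point lies in $E[h^+]\subseteq T^+(4dB)$ and is within $C(\zeta'+\omega)$ of $z$. But the distance from $z$ to $T^+(4dB)$ is bounded below. This contradiction proves (6).

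By (6), $T'([-1,1]^d)\subseteq E_{\beta'}\subseteq T'(10d^2B)$. By Lemma 4.2, the test probe returns a subset of $T'(\kappa B)$. □

**5.2. Superlinear Convergence.**

**Theorem 5.3.** *Under Assumption 2.1, let $N(\varepsilon)$ be the number of line-shifting cuts that Algorithm 1 uses to certify a gap of $\varepsilon$. As $\varepsilon\to0$, the following hold with constants depending on the instance.*

*i) For every convex problem, $N(\varepsilon)=O(\log(1/\varepsilon))$.*

*ii) If the problem is asymptotically homogeneous, then $N(\varepsilon)=o(\log(1/\varepsilon))$. This holds whenever $E$ is definable in an o-minimal structure.*

*iii) If moreover $\omega(\Delta)=O(\Delta^\sigma)$ for some $\sigma>0$, then $N(\varepsilon)=O(\log\log(1/\varepsilon))$. This holds whenever $E$ is semialgebraic or globally subanalytic.*

*Proof.* By Lemma 4.3, the algorithm stops once $\Delta\le\varepsilon/2$. Lemma 4.4 then gives i) and reduces the other claims to counting rounds. The statements about definable sets follow from Theorem 3.3.

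Consider the run without the stopping rule, and put $L=\ln(1/\Delta)$. Discard finitely many rounds, so that $L>0$, Lemma 5.2 applies, and $\bar s=c_1\ln(1/\omega(2\Delta))\ge\underline s$. The bound $\bar s$ is nondecreasing along the run and tends to infinity.

One round in every $2^{j_0}$ has index $j_0$, and we count only these. A failure requires $s>\bar s$ and halves $s$, whereas a success doubles $s$. Hence the number of failures exceeds the number of successes by at most a constant.

For ii), fix a number $A$. Once $\bar s\ge A$, every step $s\le A$ is doubled. Eventually $s$ therefore stays above $A/2$. Thus $s\to\infty$. Each success increases $L$ by at least $s/2$, so $L$ grows superlinearly in the number of rounds.

For iii), we may assume $\bar s\ge c_2L$ with $c_2>0$. Let $s^{(i)}$ be the step of the $i$-th success. Let $\Lambda_1$ be the value of $L$ before the first success, and put $\Lambda_{i+1}=\Lambda_i+s^{(i)}/2$. After the $i$-th success, $L\ge\Lambda_{i+1}$. Depending on whether a failure occurs before the next success,

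$$s^{(i+1)}\ge\min\{2s^{(i)},\ c_2\Lambda_{i+1}/2\}.$$

Induction gives $s^{(i)}\ge q\Lambda_i$ for $q=\min\{1,c_2/2,s^{(1)}/\Lambda_1\}$. Hence $\Lambda_{i+1}\ge(1+q/2)\Lambda_i$, and $O(\log\log(1/\varepsilon))$ successes suffice. □

**5.3. Results for Ordinary Subproblems.** The line-shifting program may be harder than the ordinary subproblem. In particular, it couples otherwise independent blocks (Glomb et al., 2024, Section 3.5.3). We now remove the need for it.

Suppose that $E=\{G\le0\}$, where $G\colon\mathbb R^d\to\mathbb R$ is convex, negative somewhere, and globally subanalytic on each closed ball. We call $G$ a *subanalytic description*. An *evaluation* returns $G(z)$ and an arbitrary subgradient.

If $S$ is finite and $X=\{g\le0\}$, the natural choice is $G=\max\{S(x)-\eta,\ g(x),\ \ell-\beta_0\}$. An evaluation is then one ordinary Benders subproblem.

We use the preparation theorem of Parusiński (1994) and Lion and Rolin (1997). The domain of a globally subanalytic function $\phi(p,t)$, with $t\in\mathbb R$, splits into finitely many cells whose fibers over $p$ are points or open intervals. On each cell of the second kind,

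$$\phi(p,t)=\alpha(p)\,r^q\,F\big(v(p),\,(b_1(p)/r)^\sigma,\,(b_2(p)r)^\sigma\big),\qquad r=|t-\theta(p)|>0.$$

Here $q$ and $\sigma\in(0,1]$ are rational. The arguments of $F$ remain in a compact set near which $F$ is analytic and nonzero.

Let $r$ range over $(r_1,r_2)$ on a fiber where $\phi\neq0$. Boundedness of the arguments gives $|b_1|\le Cr_1$ and $|b_2|\le C/r_2$. Logarithmic differentiation then yields

$$\Big|\frac{(t-\theta)\,\phi'(t)}{\phi(t)}-q\Big|\le C\big((r_1/r)^\sigma+(r/r_2)^\sigma\big),\tag{7}$$

with $C$ independent of $p$. This is Euler's identity with a uniform error.

**Lemma 5.4.** *Given a subanalytic description and Assumption 2.1, a line-shifting cut of error at most $\tau$ can be computed with $O((\log\log(1/\tau))^2)$ evaluations as $\tau\to0$, uniformly over all core points and rays.*

*Proof.* Extend the ray from $c$ to a point $z$ on a fixed sphere that strictly encloses $E$. Put $\phi(t)=G(c+t(z-c))$. Then $\phi(0)<0<\phi(1)$, and $\phi$ has one root $t^*\in(0,1)$. After rescaling $\tau$ by a constant, it suffices to find $t\in[t^*,t^*+\tau]$. Any subgradient at that point gives the cut.

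Let $\psi=\phi/\phi'$, using the slope supplied by the evaluation. Start at $t=1$ and repeat the following.

1. If $t\le\tau$ or $\phi(t-\tau)\le0$, return $t$.
2. Compute the Newton point $t_1=t-\psi(t)\ge t^*$. If $\phi(t_1)=0$, return $t_1$.
3. Compute the Aitken extrapolate $\hat\theta=t-\psi(t)^2/(\psi(t)-\psi(t_1))$, if it is defined.
4. Form the candidates $t-\tau$, $t_1$, $t-\lambda\psi(t)$ and $\hat\theta+(t-\hat\theta)/\lambda$, for all $\lambda=2^{2^i}\le1/\tau$ with integer $i\ge0$. Move to the smallest candidate in $[0,t)$ at which $\phi>0$.

An iteration costs $O(\log\log(1/\tau))$ evaluations. Apply the preparation theorem on $\{\phi>0\}$ with parameter $p=(c,z)$. It splits $(t^*,1]$ into a uniformly bounded number of points and intervals. Since $t$ decreases, it suffices to bound the iterations in one interval.

At most one of these has $r<\tau$. By (7), $r/C'\le\psi(t)\le1$ for a constant $C'$. So we may assume $r_-\le r\le r_+$, where $r_-=\max\{r_1,\tau\}$ and $r_+=\min\{r_2,C'\}$. Put

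$$\mu=\log_2\min\{r/r_-,\ r_+/r\}.$$

We claim that an iteration either leaves the interval or moves $\log_2r$ by at least $c\max\{1,\mu\}$. For bounded $\mu$, the Newton point does this. Let $\mu$ be large, and put $\xi=2^{-\sigma\mu}$, so that the right side of (7) is $O(\xi)$.

*Case $\theta>t$.* Here $r$ increases. If $\psi(t)\ge2^{\mu/4}r$, the Newton point suffices. Otherwise take $\lambda\in[2^{\mu/4},2^{\mu/2}]$. The candidate $t-\lambda\psi(t)$ increases $r$ by an amount between $2^{\mu/4}r/C'$ and $2^{3\mu/4}r$. It stays in the interval, so $\phi$ is positive there.

*Case $\theta<t$.* If $q<1$, then $\psi(t)>r$ and the Newton point leaves the interval. If $q=1$, it leaves the interval or multiplies $r$ by $O(\xi)$. If $q>1$, it stays in the interval, and (7) at $t$ and $t_1$ gives

$$\psi(t)=\frac rq\,(1+O(\xi)),\qquad\psi(t)-\psi(t_1)=\frac r{q^2}\,(1+O(\xi)).$$

Thus $|\hat\theta-\theta|=O(\xi r)$. For $\lambda\in[\xi^{-1/4},\xi^{-1/2}]$, the last candidate lies between $\theta+r/(2\lambda)$ and $\theta+2r/\lambda$. It is inside the interval, which proves the claim.

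So $\log_2r$ moves monotonically through a range of length $O(\log(1/\tau))$. Each step is at least a constant, and at least a fixed fraction of the distance to the nearer end. This takes $O(\log\log(1/\tau))$ iterations. □

**Theorem 5.5.** *Under Assumption 2.1, suppose that $E$ has a subanalytic description. Then Algorithm 1 certifies a gap of $\varepsilon$ with $O((\log\log(1/\varepsilon))^3)$ evaluations. The constant depends on the instance.*

*Proof.* A membership test is one evaluation. By Theorem 5.3 and Lemma 5.4, it remains to show that the required Euclidean errors $\tau$ satisfy $\log\log(1/\tau)=O(\log\log(1/\varepsilon))$.

Put $\Lambda=\ln(1/\varepsilon)$. Every round that passes Step 2 has $\Delta>\varepsilon/2$. Its cap contains a ball of radius $c\varepsilon$, obtained by shrinking $E$ towards a minimizer. Hence the singular values of $T$ and $T^+$ are at least $c\varepsilon$.

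By Lemma 4.4, the round number, the index $j$, and all earlier successful steps are $O(\Lambda)$. So is the current step $s$. By (3d), the singular values of $T'$ are at least $c\varepsilon e^{-djs}\ge e^{-O(\Lambda^2)}$.

The last round probes one of these maps or the initial frame. Thus $\tau\ge e^{-O(\Lambda^2)}$ meets Definition 4.1 throughout. □

In particular, every finite convex function that is globally subanalytic on closed balls can be minimized over a ball at this rate in the standard first-order oracle model.

**5.4. A Matching Lower Bound.** The next proof adapts the perturbation argument of Brent et al. (1973) for root finding.

**Theorem 5.6.** *Consider a deterministic strategy that accesses $E$ through exact line-shifting cuts and membership tests, with queries that do not depend on $\varepsilon$. Let $X=[-1,1]$, $f=0$ and $\beta_0=2$, and let the master start with $\eta\ge-1$. There is a real-analytic $S$ with $1\le S''\le3$ on $X$ such that, after $k\ge1$ queries, the master value is at most $\ell^*-\exp(-C^k)$. Here $C$ is an absolute constant.*

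*Proof.* We construct polynomials $S_k$ with minimizers $m_k$. Step $k$ *pins* at most two points of $X$, each at distance at least $e_k$ from $m_k$. Later steps preserve values and slopes at pinned points. Start with $S_0=x^2$, pinned points $\pm1$ and $e_0=1$.

Query $k+1$ lies on some line $\mathcal L$. For a large constant $C_1$, put

$$\pi=\prod_{i\le k}(e_i/2)^4,\qquad r=\pi^2e_k\,2^{-C_1(k+1)^2},\qquad e_{k+1}=r/10.$$

Choose $(m',v')$ within distance $r$ of $(m_k,S_k(m_k))$ and at distance at least $r$ from $\mathcal L$. These displacements decrease so fast that points pinned in step $i$ stay at least $e_i/2$ from all later minimizers.

Let $p$ be the product of $(x-\xi)^2$ over the pinned points $\xi$, so that $p(m')\ge\pi$. Add to $S_k$ the product of $p$ and an affine function, chosen so that $S_{k+1}(m')=v'$ and $S_{k+1}'(m')=0$. The added polynomial has degree $O(k+1)$. Its coefficient sum and its $C^2$ norm on $X$ are at most

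$$2^{O(k+1)}r/\pi^2\le e_k2^{-(k+1)^2}/10.$$

Hence the $S_k$ converge to an entire function $S$, and all second derivatives stay in $[1,3]$ on $X$.

Pin the at most two abscissae where $\mathcal L$ meets the graph of $S_{k+1}$ over $X$. They are at least $e_{k+1}$ from $m_{k+1}=m'$.

If $\mathcal L$ passes strictly below the graph, let $\xi$ minimize the vertical distance. Pin $\xi$ if $|\xi-m'|\ge e_{k+1}$. Otherwise that distance is at least $r/2$, which exceeds all later changes together.

In every case, strict convexity and the pinned values and slopes ensure that $\mathcal L\cap E$ and the cuts at its endpoints never change again. So all answers are correct for $S$.

After $k$ queries, every optimality cut is a tangent at distance at least $e_k/2$ from the minimizer of $S$; at a corner we return the side of the box. The master value is thus at most $\ell^*-e_k^2/8$. Finally,

$$\ln(1/e_{k+1})\le9\sum_{i\le k}\ln(1/e_i)+O((k+1)^2),$$

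so $\ln(1/e_k)$ grows at most exponentially. □

**5.5. Concluding Remarks.**

*5.5.1. Conic programs.* A line-shifting cut for a spectrahedron with a positive definite core point is one generalized eigenvalue computation; see Porumbel (2023). By Theorem 5.3, a strictly feasible semidefinite program satisfying Assumption 2.1 is solved with $O(\log\log(1/\varepsilon))$ such computations, without strict complementarity. Programs with exponential cones are covered by part ii).

*5.5.2. Mixed-integer masters.* Let $S$ be finite, and let $X$ be a finite union of polytopes, as for a bounded mixed-integer linear master. Algorithm 1 can be run on each polytope within its affine hull. Its Benders cuts are subgradient inequalities and are valid everywhere. If $S$ is definable as in Theorem 5.3, the same dependence on $\varepsilon$ follows, with the constants summed over the polytopes.

## 6. Summary and Outlook

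A line-shifting cut removes solution candidates, and it also gives a linear equation for the way the remaining candidates contract as the threshold falls. On compact, strictly feasible, tame convex problems, boundedly many of these equations per round yield superlinear convergence. For globally subanalytic problems, $O(\log\log(1/\varepsilon))$ cuts suffice, and no deterministic strategy has a better asymptotic rate on that class.

The result is asymptotic. We have not bounded the instance-dependent constants or the work between oracle calls, and we make no claim about practical running times. It remains open whether the nets can be replaced by polynomially many rays, and whether the exponent $3$ in Theorem 5.5 can be lowered to $1$.
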